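# Nets and Interactive Private Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of privately answering $k$ low-sensitivity queries online, given a public list of $N$ candidate databases, one of which is within $a$ of the private database on every query that will be asked. The median mechanism starts from exactly this information. Gupta, Roth and Ullman showed that it suffices for error $O(a+\sqrt{\log N}\log k)$, suppressing privacy parameters. We ask how close to $a$ the error can be, and find that the optimal ratio climbs a staircase of odd integers.

For each $R\ge1$ we give an $(\epsilon,\delta)$-private mechanism with error
$$(2R-1)\,a+O\!\left(\epsilon^{-1}\sqrt{\log N\log(1/\delta)}\,(\log k)^{\gamma_R}\right),\qquad \gamma_R=\frac{2^{R-1}}{2^R-1}=1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\dots$$
We then prove that the additive term is optimal, up to powers of $\log\log k$, for every approximation factor below $2R+1$. Thus the known exponent of $\log k$ is optimal for every factor in $[1,3)$, and it drops at $3,5,7,\dots$. Reaching the limiting exponent $1/2$ requires a factor of $(2+o(1))\log_2\log_2\log_2k$.

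## 1 Introduction

Suppose that a curator holds a sensitive database, and that the public holds a long list of guesses about it. The guesses might be earlier releases, the members of a statistical model, or all small databases. An analyst now asks questions one at a time. If one of the guesses answers all of them well, the curator should be able to do almost as well while revealing little.

The median mechanism of Roth and Roughgarden [RR10] works this way. It answers with the median of the surviving guesses, and discards half of them whenever that answer is wrong. Gupta, Roth and Ullman [GRU12] analyzed it as an *iterative database construction* (IDC). For arbitrary low-sensitivity queries with a net of radius $a$ and size $N$, they obtained error $O(a+\sqrt{\log N}\log k)$. The exponent of $\log k$ matters in their setting, because the number of cut queries is exponential in the number of vertices.

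The two terms of this bound appear to have unrelated causes, the first coming from the net and the second from privacy. We show that they trade off against each other: the *constant* in the first term determines the best *exponent* in the second. Table 1 summarizes the trade-off.

| Factor $C$ multiplying $a$ | Previous exponent [GRU12] | Optimal exponent (this paper) |
|---|---|---|
| $1\le C<3$ | $1$ | $1$ |
| $3\le C<5$ | $1$ | $2/3$ |
| $5\le C<7$ | $1$ | $4/7$ |
| $2R-1\le C<2R+1$ | $1$ | $\gamma_R=2^{R-1}/(2^R-1)$ |
| $(2+o(1))\log\log\log k$ | $1$ | $1/2$ is first reached |

*Table 1: The exponent $\gamma$ in interactive guarantees of the form $Ca+\sqrt{\log N}(\log k)^\gamma$. The dependence on $\epsilon$ and $\delta$ is hidden.*

### 1.1 Our Results and Techniques

Throughout, $\log$ is to base 2, and
$$H=\log N,\qquad J=\log k,\qquad \Lambda=\ln(1/\delta),\qquad U=\sqrt{H\Lambda}/\epsilon .$$
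Let $\mathrm{err}(a)$ be the best error that an interactive $(\epsilon,\delta)$-private mechanism can guarantee from a net of radius $a$ (Definition 2.2). Our bounds match in the range
$$\epsilon\le1,\qquad \delta\le(\epsilon/H)^{10},\qquad J\Lambda\le H\le\sqrt k. \tag{$*$}$$

**Theorem 1.1.** *Fix $\gamma$, let $a=UJ^\gamma$, and let $k\to\infty$ subject to $(*)$.*

1. *If $\gamma_{R+1}<\gamma<\gamma_R$ for an integer $R\ge1$, then $\mathrm{err}(a)=(2R+1+o(1))\,a$.*
2. *If $\gamma=1/2$, then $\mathrm{err}(a)=(2+o(1))\,a\log\log\log k$.*

The theorem also separates the interactive and non-interactive settings. If the queries are known in advance, the exponential mechanism [MT07] selects a candidate with error $a+O(H/\epsilon)$. When $H=O(J\Lambda)$, this is $(1+o(1))a$ for every $\gamma>1/2$.

Our mechanism (Section 3) learns from the rounds in which the median is correct, which an IDC ignores. If a $2^{-j}$ fraction of the candidates lies far above the median, then a correct median discredits them. This can happen only about $2^jH$ times, so such queries can be tested as though $\log k$ were $j$. If fewer candidates lie that far out, then a large true answer discredits almost all candidates at once. We use $R$ scales $j$. Consecutive scales need thresholds $2a$ apart, since the best candidate may be off by $a$ in either direction.

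Most of the work is in showing that this spacing is unavoidable (Sections 4 and 5). We construct a *ramp*, which raises the true answer by $2a$ at an unpredictable time. A mechanism can notice the ramp as it happens, or it can lean in the right direction beforehand. A variance argument across time scales shows that the first option is expensive. Decoys, which are built from lower ramps, make the second expensive too. The net stays small because a candidate only has to describe the interval containing a ramp, and not the times at which the ramp rises.

The lower bound applies to arbitrary mechanisms, using nonlinear queries on very large databases. It also applies to counting queries on databases of $O(Ra)$ records, provided that the mechanism reads the database only through the queries asked so far. All interactive IDC mechanisms have this property. Like the median mechanism, our mechanism takes time polynomial in $N$ and $k$.

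### 1.2 Related Work

Nets were introduced into private data release by Blum, Ligett and Roth [BLR08], and Błasiok et al. [BBNS19] gave non-interactive bounds in terms of covering numbers. Our mechanism combines the median mechanism with weighted majority [LW94] and the sparse vector technique [DNRRV09, HR10]. Its privacy proof is an instance of concurrent composition [VW21, Lyu22]. The exponents $\gamma_R$ arise from the same recursion in batched bandits [GHRZ19]. Sharp approximation factors for choosing among candidate distributions, without privacy, appear in [BKM19].

The known fingerprinting bounds for linear queries [BUV14, LT24] and for selection [SU17] hold non-interactively. Measured against the size of a net for their instances, they correspond to the exponent $1/2$. Bun, Steinke and Ullman [BSU17] separated online from offline query release by different examples.

The closest precursor of our ramp is the $\Omega(\log k)$ lower bound of Cohen et al. [CLNSS24] for monitoring a single threshold online. We need a bound that adds up over many ramps, and that survives when the mechanism hedges by varying its answers. For this we borrow the idea of a variance budget across scales from selective prediction [Dru13, QV19]. The encoding in Lemma 5.2 is a version of the mod-2 homology cover used in metric geometry [AGS12].

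## 2 Preliminaries

A database is a histogram $\mathcal D\in\mathbb N^{\mathcal X}$ over a finite universe. Two databases are adjacent if $\|\mathcal D-\mathcal D'\|_1\le1$. A *query* is any real function of the database that changes by at most 1 between adjacent databases. An interactive mechanism must answer each query before it sees the next. We always assume $\epsilon\le1$ and $\delta\le1/e$.

**Definition 2.1 (Differential Privacy).** Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and vice versa. A mechanism is *$(\epsilon,\delta)$-private* if, for every analyst, its transcripts on adjacent databases are $(\epsilon,\delta)$-close.

It follows that transcripts on databases at distance $g$ are $(g\epsilon,\,ge^{g\epsilon}\delta)$-close.

**Definition 2.2 (Accuracy from a Net).** Let $\mathcal Y$ be a public list of at most $N$ databases. A mechanism is *$(a,\alpha,\beta)$-accurate* for $\mathcal Y$ if, for every $\mathcal D$ and every analyst asking queries $Q_1,\dots,Q_k$,
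$$\Pr\Big[\min_{y\in\mathcal Y}\max_t|Q_t(\mathcal D)-Q_t(y)|\le a\ \text{ and some answer has error greater than }\alpha\Big]\le\beta .$$
We write $\mathrm{err}(a)$ for the infimum of those $\alpha$ such that every such list, over every universe, has an $(\epsilon,\delta)$-private, $(a,\alpha,1/10)$-accurate mechanism.

As in the median mechanism, the list need only be a net for the queries that are actually asked. We call a mechanism *value-based* if its $t$-th answer depends on $\mathcal D$ only through $Q_1(\mathcal D),\dots,Q_t(\mathcal D)$.

A *run* of the sparse vector technique with parameter $\epsilon_0$ first draws $\theta\sim\mathrm{Lap}(2/\epsilon_0)$. Given a query $f$, it draws a fresh $\nu\sim\mathrm{Lap}(4/\epsilon_0)$. It returns $\top$ if $f(\mathcal D)+\nu\ge\theta$, and $\bot$ otherwise. It stops after its first $\top$. We use two known facts.

**Theorem 2.3 ([DR14, Theorem 3.23]).** *For any fixed queries, the probability that a run returns a given sequence of outcomes changes by a factor of at most $e^{\epsilon_0}$ between adjacent databases.*

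**Theorem 2.4 ([BS16]).** *If a random variable $Z\in[e^{-\epsilon_0},e^{\epsilon_0}]$ has mean 1, then $\mathbb E Z^\lambda\le e^{\lambda(\lambda-1)\epsilon_0^2/2}$ for all $\lambda>1$.*

## 3 Query Release from a Net

**Theorem 3.1.** *Let $N\ge k$, and let $R\ge1$ satisfy $4^R\le J$. For every list $\mathcal Y$, every $a\ge0$ and every $\beta\in(0,1/2)$, there is a value-based, $(\epsilon,\delta)$-private mechanism that is $(a,\alpha,\beta)$-accurate for*
$$\alpha=(2R-1)\,a+O\big(U\,(J^{\gamma_R}+\log(1/\beta))\big).$$
*The implied constant is absolute.*

If $H>k$, independent Gaussian noise already achieves this bound, so assume $H\le k$. Define scales by
$$j_0=1,\qquad j_\ell^2/j_{\ell-1}=4^{\ell-R}\,T\quad(1\le\ell\le R),$$
where $T$ is chosen so that $j_R=J+2$. Unrolling the recursion gives
$$\log j_R=(1-2^{-R})\log T-\sum_{i=0}^{R-1}i2^{-i}.$$
Hence $J\le T=O(J^{2\gamma_R})$. In particular $j_1\ge2$. Since $(j_{\ell+1}/j_\ell)^2=4j_\ell/j_{\ell-1}$, each scale is at least twice the previous one. Therefore
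$$\sum_{\ell=1}^R j_{\ell-1}\le J+2,\qquad \sum_{\ell=1}^R\frac1{\sqrt{j_{\ell-1}}}=O(1),\qquad \sum_{\ell=1}^R\frac{j_\ell}{\sqrt{j_{\ell-1}}}\le2\sqrt T=O(J^{\gamma_R}).\tag1$$

---

**Algorithm 1: The $R$-Level Median Mechanism**

**Parameters:** $\rho=\epsilon^2/(9\Lambda)$, $B=16H$, $\tau_0=0$, and for $1\le\ell\le R$,
$$\epsilon_\ell=\sqrt{\frac{\rho j_{\ell-1}}B},\quad M_\ell=\lceil j_{\ell-1}2^{j_\ell}\rceil,\quad \eta_\ell=\frac8{\epsilon_\ell}\Big(3j_\ell+\ln\frac{1000}\beta\Big),\quad \tau_\ell=\tau_{\ell-1}+2a+2\eta_\ell .$$

Give every candidate weight 1, and set $C=0$. On receiving a query $Q$, repeat the following steps until it is answered.

1. Let $m$ be a weighted median of the values $Q(y)$. For $s=\pm1$, let $F^s_\ell=\{y: s(Q(y)-m)>\tau_\ell\}$. Let $\ell(s)$ be the least $\ell\in\{1,\dots,R-1\}$ for which $F_\ell^s$ has more than a $2^{-j_\ell}$ fraction of the weight. If there is none, let $\ell(s)=R$.
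2. If $\ell(s)<R$ for some $s$, call $\mathrm{Test}(\ell(s),s)$ for the first such $s$.
3. Otherwise call $\mathrm{Test}(R,+1)$, and if it returns $\bot$, call $\mathrm{Test}(R,-1)$. If both return $\bot$, answer $m$.

**$\mathrm{Test}(\ell,s)$:** Submit $s(Q(\mathcal D)-m)-\tau_{\ell-1}-a-\eta_\ell$ to the open run of level $\ell$. If there is none, first open one with parameter $\epsilon_\ell$.

- On $\top$, multiply the weight of each $y\notin F^s_{\ell-1}$ by $e^{-j_{\ell-1}}$.
- On $\bot$, if $\ell<R$, multiply the weight of each $y\in F^s_\ell$ by $e^{-1}$.
- On $\top$, or on the run's $M_\ell$-th $\bot$, close the run and add $j_{\ell-1}$ to $C$. If now $C>B$, halt and answer all remaining queries with 0.

---

Call $j_{\ell-1}$ the *charge* of a run of level $\ell$. Before any test, the closed runs have total charge at most $B$, and each level has at most one open run. By (1),
$$\text{the total charge of all runs ever opened is at most }2B.\tag2$$
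So there are at most $2B$ runs, each of bounded length, and the algorithm terminates.

### 3.1 Privacy Analysis

**Lemma 3.2.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* Fix adjacent $\mathcal D,\mathcal D'$ and a deterministic analyst. The outcomes of the tests so far determine the answers and the next test. Different runs use independent noise. The likelihood ratio of the outcomes under $\mathcal D$ and $\mathcal D'$ therefore factors as $Z=\prod_iZ_i$, with one factor per run. If run $i$ has parameter $\epsilon_{(i)}$, then $Z_i\in[e^{-\epsilon_{(i)}},e^{\epsilon_{(i)}}]$ by Theorem 2.3. Under $\mathcal D'$, each test changes a single factor and preserves its conditional mean.

Fix $\lambda>1$. Let $\phi_i$ be the affine function that agrees with $z^\lambda$ at $z=e^{\pm\epsilon_{(i)}}$. Convexity gives $Z_i^\lambda\le\phi_i(Z_i)$. Theorem 2.4, applied to a two-point variable, gives $\phi_i(1)\le e^{\lambda(\lambda-1)\epsilon_{(i)}^2/2}$.

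Because each $\phi_i$ is affine, the product of $\phi_i(Z_i)/\phi_i(1)$ over the opened runs is a martingale under $\mathcal D'$, starting at 1. By (2) we always have $\sum_i\epsilon_{(i)}^2\le2\rho$. Hence $\mathbb E_{\mathcal D'}Z^\lambda\le e^{\lambda(\lambda-1)\rho}$.

Take $\lambda=1+3\Lambda/\epsilon$, so that $\lambda\rho\le\epsilon/2$. Then
$$\Pr_{\mathcal D}[Z>e^\epsilon]\le e^{-(\lambda-1)\epsilon}\,\mathbb E_{\mathcal D'}Z^\lambda\le e^{-(\lambda-1)\epsilon/2}\le\delta. \qquad\blacksquare$$

### 3.2 Utility Analysis

**Lemma 3.3.** *Algorithm 1 is $(a,\alpha,\beta)$-accurate for $\alpha=(2R-1)a+2\sum_\ell\eta_\ell$.*

*Proof.* We first show that the total weight is always at most $Ne^{-C/8}$. When $\mathrm{Test}(\ell,s)$ is called, $F^s_{\ell-1}$ has at most a $2^{-j_{\ell-1}}$ fraction of the weight. For $\ell=1$ this holds because $m$ is a median, and for $\ell>1$ it holds by the minimality of $\ell(s)$. So a $\top$ multiplies the total weight by at most
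$$2^{-j_{\ell-1}}+e^{-j_{\ell-1}}\le e^{-j_{\ell-1}/8}.$$
A $\bot$ at level $\ell<R$ multiplies it by at most $\exp(-2^{-j_\ell}/2)$, so $M_\ell$ of them multiply it by at most $e^{-j_{\ell-1}/2}$. A run of level $R$ contains at most two tests per query, and $2k<M_R$, so it can only close on a $\top$. This proves the bound.

Next we bound the effect of the noise. Draw all $M_\ell+1$ noise variables of a run when it opens. Call the run *faulty* if one of them has absolute value at least $\eta_\ell/2$. Given the past, this has probability at most $2M_\ell e^{-3j_\ell}\beta/1000$.

Assign *damage* $2M_\ell$ to each faulty run. This bounds the amount by which the run can lower the natural logarithm of any weight. Since $M_\ell\le4^{j_\ell}$ and $16<e^3$, the expected damage of a run is at most $\beta/250$. There are at most $32H$ runs, so by Markov's inequality the total damage exceeds $H$ with probability at most $\beta/2$. Also, a run of level $R$ is faulty with probability at most $\beta/(500k)$, so some such run is faulty with probability at most $\beta/2$. Assume that neither event occurs.

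Suppose that $y^*$ is within $a$ of $\mathcal D$ on all the queries. In a run that is not faulty,
$$\top\ \Longrightarrow\ s(Q(\mathcal D)-m)>\tau_{\ell-1}+a\ \Longrightarrow\ y^*\in F^s_{\ell-1},$$
$$\bot\ \Longrightarrow\ s(Q(\mathcal D)-m)<\tau_{\ell-1}+a+2\eta_\ell\ \Longrightarrow\ y^*\notin F^s_\ell .$$
Thus $y^*$ loses weight only in faulty runs, and its weight stays at least $e^{-H}$. It follows that $C\le8(\ln N+H)\le B$, so the algorithm never halts early. Each answer follows two $\bot$'s at level $R$, and so has error at most
$$\tau_{R-1}+a+2\eta_R=(2R-1)a+2\sum_\ell\eta_\ell.\qquad\blacksquare$$

Since $\sqrt{B/\rho}=12U$, Theorem 3.1 follows from the two lemmas and (1).

**Remark 3.4.** For linear queries on $n$ records, take as candidates all multisets of $s$ records, rescaled to size $n$. Sampling gives $a=O(n\sqrt{J/s})$ [BLR08], and $H\le s\log|\mathcal X|$. With $R=\lceil\log\log J\rceil$ and the best $s$, the error is
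$$O\big(\sqrt{RnJ/\epsilon}\,(\Lambda\log|\mathcal X|)^{1/4}\big).$$
This closes the $(\log k)^{1/4}$ gap between the median and multiplicative weights mechanisms in [GRU12, Table 1], up to a factor $\sqrt{\log\log\log k}$. For all cut queries, the median bound improves from $\tilde O(|E|^{1/2}|V|^{3/4})$ to $\tilde O(|E|^{1/2}|V|^{1/2})$.

## 4 A Hard Distribution on Streams

In this section we set databases aside, and study the problem of reporting the signs of a stream of integers.

**Definition 4.1 (Strategy).** A *strategy* is a randomized online procedure that reads integers $x_1,x_2,\dots$, and outputs $z_t\in\{\pm1\}$ after reading $x_t$.

Conditioning a strategy on an initial segment of its inputs and outputs gives another strategy.

We draw each stream in two steps. First we draw a *layout*. It specifies a number $P$ of *secret bits* $\xi_1,\dots,\xi_P$, and *deadlines* $0=d_0\le d_1\le\dots\le d_P$. It expresses each $x_t$ either as a constant or as $\pm(b+\xi_p)$, for an integer $b$ and a single $p$ with $t>d_{p-1}$. Then we draw the secret bits independently and uniformly from $\{0,1\}$. The strategy sees only the stream.

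**Definition 4.2 (Cost).** Let
$$\mu_p=\mathbb E\big[\,2\xi_p-1\ \big|\ \text{layout},\ \xi_1,\dots,\xi_{p-1},\ z_1,\dots,z_{d_p}\big].$$
The *cost* of the strategy is $\mathbb E\sum_p\mu_p^2$.

By Bayes' rule, $\mu_p=(L_1-L_0)/(L_1+L_0)$. Here $L_\xi$ is the probability of the outputs up to time $d_p$ on the input prefix obtained by setting $\xi_p=\xi$. We use two consequences repeatedly. First, $\mu_p$ is unaffected by changes to the stream after time $d_p$. Second, if we condition on an initial segment in which $\xi_p$ is not used, then $\mu_p$ equals the corresponding quantity for the conditioned strategy, because a common factor cancels.

**Lemma 4.3.** *Suppose that the outputs of a strategy are $(\epsilon',\delta')$-close on any two streams that differ by at most 1 in every coordinate. If $P\le1/\delta'$ always, then the cost is at most $2\epsilon'+5$.*

*Proof.* Fix the layout. By Pinsker's inequality and the chain rule, the cost is at most twice the mutual information $I(\xi;z)$, measured in nats.

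Let $\pi$ be the joint law of $(\xi,z)$, and let $\pi'$ be the product of its marginals. Any two choices of $\xi$ give streams that differ by at most 1 in every coordinate. Hence $\pi(E)\le e^{\epsilon'}\pi'(E)+\delta'$ for all $E$. Taking $E=\{\pi/\pi'>2e^{\epsilon'}\}$ gives $\pi(E)\le2\delta'$. Since $\pi/\pi'\le2^P$ everywhere,
$$I(\xi;z)\le\epsilon'+\ln2+2\delta'P\ln2\le\epsilon'+3\ln 2.\qquad\blacksquare$$

### 4.1 Ramps

Fix positive integers $A$ and $\kappa$, and a number $0<\eta\le1/8$. Let $K=\kappa^2$.

Suppose that a stream has the constant value $sv_0$ on an interval $I_0$, where $s=\pm1$ and $v_0\in\{b_0,b_0+1\}$. Let $b^*$ be an integer with $b_0\le b^*\le b_0+2A$, and suppose that $K^{r+1}$ divides $|I_0|$. An *$r$-step ramp from $b_0$ to $b^*$* modifies the stream as follows.

1. For $i=0,\dots,r$, split $I_i$ into $K$ equal pieces. Draw $T_i$ uniformly from $\{0,\dots,K-1\}$, and let $I_{i+1}$ be piece number $T_i+1$.
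2. Let $w=\lceil16A/r\rceil+1$. For $1\le i<r$, set $b_i=\min(b_{i-1}+u_i,\,b^*)$, where $u_i$ is uniform in $\{0,\dots,w-1\}$. Set $b_r=b^*$.
3. For $i=1,\dots,r$ in order, overwrite the stream on $I_i$ by $sv_i$, where $v_i=b_i+\xi_i$. Here $\xi_i$ is a new secret bit, whose deadline is the last time before $I_{i+1}$.

All of these choices are independent. The interval $I_{r+1}$ is the *peak*. Define
$$\Gamma(r)=\frac{2000A^2}{\eta r^2}.$$

**Lemma 4.4 (Ramp Lemma).** *Suppose that $16/\eta\le r\le A$ and $\kappa\ge3r/\eta$, and fix any strategy. Let $V_0$ be the expected average of $sz_t$ over $I_0$ when there is no ramp. Let $V$ be the expected average of $sz_t$ over the peak when there is a ramp, and let $c$ be the cost of the ramp's secret bits. Then*
$$V\le V_0+5\eta+\Gamma(r)\,c .$$

*Proof.* By symmetry assume $s=1$. We make a forecast of the outputs at each scale, and show that the total squared movement of the forecasts is small. The strategy can then shift their mean only at a high cost.

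*Forecasts.* For any $y_1,\dots,y_K\in[-1,1]$, define $f_0=0$ and $f_t=f_{t-1}+(y_t-f_{t-1})/\kappa$. Then $f_t\in[-1,1]$, and
$$f_t^2-f_{t-1}^2=\frac2\kappa f_{t-1}(y_t-f_{t-1})+\frac1{\kappa^2}(y_t-f_{t-1})^2 .$$
Let $T$ be uniform in $\{0,\dots,K-1\}$. Telescoping $f_t$ and $f_t^2$ gives
$$\big|\mathbb E_T[y_{T+1}-f_T]\big|\le\frac1\kappa,\qquad \big|\mathbb E_T[f_T(y_{T+1}-f_T)]\big|\le\frac2\kappa.\tag3$$

Apply this with $y_t$ equal to the average output on the $t$-th piece of $I_i$, and let $Y_i=f_{T_i}$. This forecast depends only on the layout and on outputs before $I_{i+1}$. Put $D_i=Y_i-Y_{i-1}$.

Let $\mathbb E_i$ denote expectation in the experiment where only the first $i$ overwrites are made. The joint law of $Y_0,\dots,Y_i$ is the same there as in the real experiment. Under $\mathbb E_i$, the outputs on $I_i$ are independent of $T_i,T_{i+1},\dots$, so (3) applies to them. In particular,
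$$|V_0-\mathbb EY_0|\le1/\kappa,\qquad|V-\mathbb EY_r|\le1/\kappa.\tag4$$

Let $\psi$ be either of the functions $\psi(y)=1$ and $\psi(y)=y$. Under $\mathbb E_{i-1}$, averaging over $T_i$ replaces $Y_i$ by the average output on $I_i$, with error at most $1/\kappa$. The interval $I_i$ is piece $T_{i-1}+1$ of $I_{i-1}$. Averaging over $T_{i-1}$ and using (3) again gives
$$\big|\mathbb E_{i-1}[\psi(Y_{i-1})D_i]\big|\le3/\kappa.\tag5$$

*The effect of one overwrite.* Let $\mathcal G$ consist of $T_0,\dots,T_{i-1}$, the earlier heights and secret bits, and the outputs before $I_i$. Let $\phi(v)$ be the mean of $D_i$ given $\mathcal G$ when $I_i$ is filled with the value $v$. The $i$-th overwrite changes this mean from $\phi(v_{i-1})$ to $\phi(v_i)$.

Suppose that $i<r$. The possible values of $b_i$ form an integer interval starting at $b_{i-1}$, and each has probability at least $1/w$. The pairs $\{b,b+1\}$, for $b$ in this interval, form a path containing both $v_{i-1}$ and $v_i$. Moreover,
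$$\phi(b+1)-\phi(b)=2\,\mathbb E[(2\xi_i-1)D_i\mid\mathcal G,\,b_i=b]=2\,\mathbb E[\mu_iD_i\mid\mathcal G,\,b_i=b].$$
The second equality holds because $\mathcal G$, $b_i$ and $D_i$ are determined by the variables on which $\mu_i$ is conditioned. Summing along the path,
$$|\phi(v_i)-\phi(v_{i-1})|\le2w\,\mathbb E\big[|\mu_iD_i|\ \big|\ \mathcal G\big].\tag6$$

For $i=r$, the same argument applies whenever $b_{r-1}=b^*$. Otherwise the left side of (6) is at most 2. The sum $u_1+\dots+u_{r-1}$ has mean at least $r(w-1)/4$ and variance at most $r(w-1)^2/4$, while $2A\le r(w-1)/8$. By Chebyshev's inequality, $\Pr[b_{r-1}<b^*]\le16/r\le\eta$.

*The variance budget.* Let $S=\sum_{i=1}^r\mathbb ED_i^2$. Combining (5), (6) and the Cauchy–Schwarz inequality, for both choices of $\psi$,
$$\sum_{i=1}^r\big|\mathbb E[\psi(Y_{i-1})D_i]\big|\le\frac{3r}\kappa+2\eta+2w\sqrt{cS}\le3\eta+2w\sqrt{cS}.\tag7$$
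We have
$$1\ge\mathbb EY_r^2-\mathbb EY_0^2=S+2\sum_i\mathbb E[Y_{i-1}D_i].$$
So (7) with $\psi(y)=y$ gives $S\le2+4w\sqrt{cS}\le2+S/2+8w^2c$. Hence $S\le4+16w^2c$, and
$$2w\sqrt{cS}\le4w\sqrt c+8w^2c\le\eta+5w^2c/\eta .$$
Now (4), together with (7) for $\psi=1$, gives $V-V_0\le5\eta+5w^2c/\eta$. The lemma follows because $w\le18A/r$. $\blacksquare$

### 4.2 Gadgets

We now stack ramps on top of one another. Fix integers $r_0,\dots,r_R$ with
$$16/\eta\le r_0\le\dots\le r_R\le A,\qquad \kappa\ge3r_R/\eta,$$
and let
$$m_0=1,\qquad m_\ell=\Big\lceil\frac{r_\ell^2}{\eta\,r_{\ell-1}^2}\Big\rceil\quad(1\le\ell\le R).$$
A *gadget* is a random stream on an interval. It comes with a sign $s$, a peak, and a second stream called its *center*. The centers will be our candidates.

- **Level 0.** Choose $s$ uniformly. Starting from the zero stream, apply an $r_0$-step ramp from $0$ to $A$. The center is zero.
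- **Level $\ell\ge1$.** Split the interval into $m_\ell$ equal slots, and choose $\iota$ uniformly from $\{1,\dots,m_\ell\}$. Fill the first $\iota$ slots with independent gadgets of level $\ell-1$, and the rest with zeros. Let $s$ be the sign of slot $\iota$, and call the peak of that slot the *foot*. On the foot, apply an $r_\ell$-step ramp from $(2\ell-1)A$ to $(2\ell+1)A$. The peak of this ramp is the new peak. The center is $2\ell As$ on the foot, and elsewhere agrees with the centers of the slots, which are zero for empty slots.

A gadget of level $R$ fits in an interval of length $\prod_{\ell=0}^Rm_\ell K^{r_\ell+1}$. On the foot of a gadget of level $\ell$, we have $(2\ell-1)A\le sx_t\le(2\ell+1)A+1$. So by induction,
$$\text{a gadget of level $\ell$ is everywhere within $A+1$ of its center, and has $sx_t\ge(2\ell+1)A$ on its peak.}\tag8$$

The *advantage* of a strategy on a gadget is the expected average of $sz_t$ over the peak.

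**Lemma 4.5.** *A strategy with cost $c$ on a gadget of level $\ell$ has advantage at most $6(\ell+1)\eta+\Gamma(r_\ell)\,c$.*

*Proof.* For $\ell=0$, the stream without the ramp does not depend on $s$. So $V_0$ averages to zero over $s$, and Lemma 4.4 gives the claim.

Let $\ell\ge1$ and $m=m_\ell$. Consider the experiment in which all $m$ slots are filled and no new ramp is added. Let $e_i$ and $c_i$ be the advantage and the cost in slot $i$. Conditioning on the earlier slots and applying induction gives
$$e_i\le6\ell\eta+\Gamma(r_{\ell-1})\,c_i.$$

The real gadget agrees with this experiment until the foot begins. By then, all deadlines of the first $\iota$ slots have passed. Hence $c=c'+c''$, where $c''$ is the cost of the new ramp and
$$c'=\sum_{i=1}^m\frac{m-i+1}m\,c_i .$$
Fewer than $\eta m$ slots have a coefficient below $\eta$ in this sum. Using $e_i\le1$ for those slots,
$$\frac1m\sum_ie_i\le\eta+6\ell\eta+\frac{\Gamma(r_{\ell-1})}{\eta m}\,c'\le(6\ell+1)\eta+\Gamma(r_\ell)\,c'.$$

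Finally, condition on $\iota$, on the first $\iota$ gadgets, and on the outputs before the foot, and apply Lemma 4.4. The expectation of $V_0$ is $\frac1m\sum_ie_i$. So the advantage is at most $(6\ell+6)\eta+\Gamma(r_\ell)(c'+c'')$. $\blacksquare$

## 5 Lower Bounds for Query Release

**Theorem 5.1.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $k$ under $(*)$. If $R\ge1$ and*
$$U\sqrt J\ \le\ a\ \le\ UJ^{\gamma_R}/(\log J)^{C_0R},$$
*then $\mathrm{err}(a)\ge(2R+1)(1-1/J)\,a$. For value-based mechanisms, the same bound holds for $k$ fixed counting queries on databases of $O(Ra)$ records.*

We first turn a mechanism into a strategy. This takes some care, because a mechanism holds the entire database and might use it to look ahead.

**Lemma 5.2.** *Let $g,M$ be positive integers, and consider integer streams in $[-M,M]^k$. For any $N$ such streams, called centers, there is a list of $N$ databases with the following property. Every $(\epsilon,\delta)$-private, $(a,\alpha,1/10)$-accurate mechanism for the list yields a strategy such that:*

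1. *on streams that differ by at most 1 in every coordinate, the outputs are $(2g\epsilon,\,2ge^{2g\epsilon}\delta)$-close;*
2. *if $x$ is everywhere within $a/g$ of some center, then with probability at least $9/10$ we have $z_t=\operatorname{sign}x_t$ for all $t$ with $g|x_t|>\alpha$.*

*For value-based mechanisms, $k$ fixed counting queries on $O(gM)$ records suffice.*

*Proof.* We begin with value-based mechanisms. Let $\mathcal X=\{0,1\}^k$, and let $Q_t$ count the records whose $t$-th bit is 1. Represent a stream or a center $x$ by any database with counts $g(x_t+M)$. The mechanism reads these counts online, and the strategy outputs the sign of each answer minus $gM$. Property 2 is immediate. For property 1, represent the coordinatewise minimum of the two streams by a database. Each stream is then obtained by adding $g$ records.

For an arbitrary mechanism, we hide the stream behind a random shift. Let $\mathcal T$ be the graph on $\mathbb Z_{4M}^k$ that joins distinct vertices differing by at most 1 in every coordinate. Let $\operatorname{fold}:\mathbb Z_{4M}\to[-M,M]$ be the 1-Lipschitz map of the cycle that fixes $-M,\dots,M$. The universe consists of the edges of $\mathcal T$, together with one extra element for each center.

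For a vertex $\theta\neq0$, let $\mathcal F_\theta$ be the family of edge sets whose odd-degree vertices are exactly $0$ and $\theta$. Let $\mathcal F_0$ be the family with no odd-degree vertices. For $F\in\mathcal F_\theta$, let $\mathcal D_F$ contain $g$ copies of each edge of $F$, and define
$$Q_{t,i}(\mathcal D_F)=g\operatorname{fold}(\theta_t+i)\qquad(1\le t\le k,\ i\in\mathbb Z_{4M}).$$
If $F\in\mathcal F_\theta$ and $F'\in\mathcal F_{\theta'}$, then $F\triangle F'$ contains a path from $\theta$ to $\theta'$. So $Q_{t,i}$ is 1-Lipschitz on these databases.

Represent a center $y$ by $2gM$ copies of its extra element, and give $Q_{t,i}$ the value $gy_t$ there. This keeps $Q_{t,i}$ 1-Lipschitz, since all its values lie in $[-gM,gM]$. Extend it to all databases by
$$Q_{t,i}(\mathcal D)=\min_{\mathcal D'}\big\{Q_{t,i}(\mathcal D')+\|\mathcal D-\mathcal D'\|_1\big\},$$
where the minimum is over the databases on which it is already defined.

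The strategy draws $\theta$ uniformly, draws $F$ uniformly from $\mathcal F_\theta$, and starts the mechanism on $\mathcal D_F$. On reading $x_t$, it asks $Q_{t,i_t}$ with $i_t=x_t-\theta_t$, and outputs the sign of the answer. The true answer is $gx_t$, which gives property 2.

For every fixed $x$, the vector $i$ is uniform, and given $i$, the set $F$ is uniform in $\mathcal F_{x-i}$. Let $x'\ne x$ differ from $x$ by at most 1 in every coordinate. Toggling the edge $\{x-i,\,x'-i\}$ is a bijection from $\mathcal F_{x-i}$ to $\mathcal F_{x'-i}$. This couples the two executions so that they ask the same queries, on databases at distance $g$. Property 1 follows. $\blacksquare$

*Proof of Theorem 5.1.* Write $G=\log J$. The hypothesis on $a$ implies
$$G^{C_0R}\le J^{\gamma_R-1/2}\le\sqrt J,\tag9$$
and so $R\le G$. The implied constants below do not depend on $C_0$ or $R$.

*Parameters.* Let
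$$g=\Big\lfloor\frac\Lambda{4\epsilon}\Big\rfloor,\qquad A=\Big\lfloor\frac ag\Big\rfloor-1,\qquad \eta=\frac1{20(R+1)},\qquad X=\frac J{G^4},$$
$$r_\ell=\Big\lceil\frac{16}\eta\,X^{2\gamma_R(1-2^{-\ell})}\Big\rceil,\qquad \kappa=\frac{3r_R}\eta .$$
From $(*)$ and $a\ge U\sqrt J$ we get $a/g\ge4J$. Since $2\gamma_R(1-2^{-R})=1$, we have $r_R=O(RJ/G^4)$, and so $r_R\le J\le A$. The conditions of Section 4.2 therefore hold. The choice of exponents also gives
$$r_{\ell-1}/r_\ell^2\le X^{-2\gamma_R}\qquad(1\le\ell\le R).\tag{10}$$

Both $\log K$ and $\log m_\ell$ are $O(G)$. The logarithm of the length of a gadget of level $R$ is thus $O(RGr_R)=O(J/G)$. For large $k$, this length is at most $\sqrt k$.

*Counting centers.* Inside one gadget of level $R$, the number of gadgets of level $\ell$ is at most
$$\prod_{i>\ell}m_i\le(2/\eta)^R\,r_R^2/r_\ell^2.\tag{11}$$
The center is determined by the sign and the position of the foot in each gadget of level $\ell\ge1$. There are at most $m_\ell\prod_{i<\ell}m_iK^{r_i+1}$ such positions, so each of these gadgets needs $O(RGr_{\ell-1})$ bits. By (10) and (11), there are at most $2^h$ centers, for some
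$$h=G^{O(R)}\,r_R^2\,J^{-2\gamma_R}.$$
If $C_0$ is large, then (9) gives $1\le h\le J\le H$.

Our stream consists of $B=\lfloor H/h\rfloor\ge H/(2h)$ independent gadgets of level $R$, followed by zeros. They fit in $k$ steps because $H\le\sqrt k$. The stream has at most $N$ centers. By (9) and (11), it has at most $HJ^3\le H^4$ secret bits.

*The contradiction.* Apply Lemma 5.2 to these centers, with $M=(2R+1)A+1$. Suppose that some private mechanism is $(a,\alpha,1/10)$-accurate for $\alpha=(2R+1)(1-1/J)a$.

The resulting strategy satisfies the hypothesis of Lemma 4.3, with
$$\epsilon'=2g\epsilon\le\Lambda/2,\qquad \delta'\le(\Lambda/\epsilon)\sqrt\delta\le H^{-4}.$$
So its cost is at most $\Lambda+5\le2\Lambda$.

On the other hand, $g(A+1)\le a$ and $\alpha<(2R+1)gA$. By (8) and Lemma 5.2, with probability at least $9/10$ the strategy outputs the correct sign on every peak. Its advantage on each of the $B$ gadgets is therefore at least $0.8$.

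Apply Lemma 4.5 to each gadget, conditioning on the earlier ones and then averaging. Since $6(R+1)\eta=0.3$, each gadget contributes cost at least $1/(2\Gamma(r_R))$. Thus
$$\frac H{2h}\cdot\frac{\eta\,r_R^2}{4000A^2}\le2\Lambda,\qquad\text{which gives}\qquad A\ge\sqrt{\frac H\Lambda}\cdot\frac{J^{\gamma_R}}{G^{O(R)}} .$$
As $g\ge\Lambda/(8\epsilon)$, we conclude that $a\ge gA\ge UJ^{\gamma_R}/G^{O(R)}$. For large $C_0$ this contradicts the hypothesis. $\blacksquare$

The analyst in this proof is not adaptive. It only withholds each query until the previous one has been answered.

*Proof of Theorem 1.1.* For part 1, Theorem 3.1 with $R+1$ levels gives error
$$(2R+1)a+O(UJ^{\gamma_{R+1}})=(2R+1+o(1))a.$$
Theorem 5.1 gives the matching lower bound, since $\gamma<\gamma_R$.

For part 2, write $G=\log J$ and note that
$$J^{\gamma_R-1/2}=2^{G/(2(2^R-1))}.$$
For $R=\lceil\log G\rceil$ this is $O(1)$, so Theorem 3.1 gives error $(2\log G+O(1))a$. Now fix $c\in(0,1)$ and take $R=\lfloor(1-c)\log G\rfloor$. The same quantity is then at least $2^{G^c/2}$, which eventually exceeds $G^{C_0R}$. So Theorem 5.1 gives $\mathrm{err}(a)\ge(2-2c-o(1))\,a\log G$. Let $c\to0$. $\blacksquare$

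**Corollary 5.3.** *Fix $R\ge1$ and $C\in[2R-1,\,2R+1)$. Under $(*)$ and for large $k$, the least $E$ such that $\mathrm{err}(a)\le Ca+E$ for all $a\ge0$ satisfies*
$$\Omega\big(UJ^{\gamma_R}/(\log J)^{C_0R}\big)\le E\le O\big(UJ^{\gamma_R}\big).$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take the largest $a$ allowed in Theorem 5.1. $\blacksquare$

## 6 Towards a Staircase for Linear Queries

For counting queries, our results determine the optimal error only among value-based mechanisms. No new IDC can improve on Table 1. A general mechanism, however, can also inspect which records contribute to each count, and this may let it locate a ramp more cheaply. The encoding in Lemma 5.2 removes such information, but it needs nonlinear queries and a database of size exponential in $k$. We do not know whether the staircase persists for arbitrary mechanisms on linear queries, or on databases of polynomial size.
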